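# Model Reduction from Point Observations: What Is a Sensor Worth?

Claude

*Autonomous unpublished manuscript*

In model reduction from partial observations, the best guaranteed accuracy of an $i$-dimensional reduced space is the Kolmogorov $i$-width of a posterior manifold. We ask how many basis vectors can be saved by $m$ well-placed point sensors. We work in dimension $N<\infty$, with a prior that is an intersection of $L$ centred ellipsoids and targets that span at most $k$ dimensions. For the least favourable orientation of the prior, we express the optimal posterior widths through zeros of $m$th derivatives of characteristic polynomials, up to a factor $1-1/N$ and an index shift $k+L+O((m(m+L)\log N)^{1/3})$. We then find the exact minimax asymptotics for two priors with widths $(i+1)^{-\alpha}$, $\alpha>1/2$, when $i$ and $m$ grow proportionally and $k=o(m)$. For an ellipsoid, the worth of a sensor tends to $1-1/(2\alpha)$ basis vectors as $m/i\to0$. For the nested multi-space prior, it is zero until $m/i$ crosses a positive threshold.

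## 1 Introduction

Model reduction seeks a low-dimensional subspace close to the solution manifold $\mathcal M$ of a parametric equation in a Hilbert space $\mathcal H$. Herzet, Héas and Drémeau [1] studied this problem when $\mathcal M$ is known only through two ingredients:

*i)* a prior manifold $\mathcal M_{\rm prior}\supseteq\mathcal M$;

*ii)* the projections of the elements of $\mathcal M$ onto an $m$-dimensional observation space $W$.

They showed that the optimal worst-case error in dimension $i$ is the Kolmogorov width $\kappa_i$ of
$$\mathcal M_{\rm post}=\mathcal M_{\rm prior}\cap(\mathcal M+W^\perp).$$
Their priors are the *multi-space* sets $\bigcap_j\{\boldsymbol h:\operatorname{dist}(\boldsymbol h,V_j)\le\hat\epsilon_j\}$ of [2], which reduced-basis methods produce. Their width estimate covers one such constraint and a given $W$.

Suppose now that we may choose $W$. With arbitrary linear functionals, a sensor can measure a coefficient in the reduced basis and so replace one basis vector. Actual sensors measure point values. At what rate can *they* be exchanged for basis vectors?

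Earlier work on sensor selection mostly concerns state estimation, which corresponds to $i=0$. Greedy selection is analysed in [3]. Dolbeault, Krieg and Ullrich [4] determined the power of point values up to constants; see also [5]. For widths $(i+1)^{-\alpha}$ with $\alpha>1/2$, their result gives posterior widths of order $(i+m)^{-\alpha}$. The unspecified constant hides the exchange rate, and even whether it is positive.

For one ellipsoid, the interlacing method of Marcus, Spielman and Srivastava [6] gives upper bounds through zeros of derivatives, as shown by Ravichandran [7] and by Cai, Xu and Xu [8]. In the limit of proportional dimensions, these zeros are known to be distributed like the spectrum of a random compression [9, 10]. Foucart and Liao [11] reduce the radius of two intersected ellipsoids to that of one, and note that this fails for three.

We address the following questions.

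*i) Which posterior widths can point sensors always achieve?* Theorem 1 gives a bound. It is a routine adaptation of [6, 7, 8].

*ii) Is this bound optimal?* Theorem 2 shows that, for a randomly oriented prior, *every* placement gives essentially this bound. The index error is $o(m)$ when $k+L+\log N=o(m)$, with no assumption on the shapes of the ellipsoids.

*iii) What is the resulting exchange rate?* Theorem 3 computes it for algebraic decay and finds a threshold for the multi-space prior. Theorem 4 shows that a number of sensors proportional to $i$ can leave the $i$-width exactly unchanged.

To our knowledge, Theorems 2–4 are new. Section 3 constructs the sensors, and Section 4 states and discusses the main results. Sections 5 and 6 contain the main proofs. The remaining details are in the appendices.

## 2 Notational Conventions

The space $\mathcal H$ is real, of finite dimension $N$, and $P_Y$ is the orthogonal projector onto $Y$. We write
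$$\kappa_i(A)=\inf_{\dim S\le i}\ \sup_{\boldsymbol h\in A}\operatorname{dist}(\boldsymbol h,S).$$
For symmetric $Q$, let $\lambda_j(Q,Y)$ be the $j$th smallest eigenvalue of its compression to $Y$. For a real-rooted polynomial $\chi$, let $r_j(\chi)$ be its $j$th smallest zero. Both are $+\infty$ when $j$ is too large. The imaginary unit is $\mathrm i$, and $\mathbb C^+$ is the upper half-plane.

We use Cauchy's interlacing theorem and two other standard facts. First, for $Q\succeq0$,
$$\kappa_i(\{\boldsymbol h\in Y:\langle Q\boldsymbol h,\boldsymbol h\rangle\le1\})=\lambda_{i+1}(Q,Y)^{-1/2}.\tag{1}$$
Second, differentiation preserves interlacing. In particular, $r_j(\chi^{(m)})$ does not decrease when a zero of $\chi$ is increased or removed.

## 3 Worst-case Optimal Sensor Placement

A *dictionary* is a family of sensors $(\boldsymbol w_\xi)$, indexed by a measure space $(\Omega,\omega)$, such that
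$$\int\langle\boldsymbol w_\xi,\boldsymbol h\rangle^2\,d\omega(\xi)=\|\boldsymbol h\|^2\qquad(\boldsymbol h\in\mathcal H).$$
Examples are the point evaluations on a finite-dimensional space of functions with the $L^2(\omega)$ norm, and the coordinates of $\mathbb R^N$. The space $W$ must be spanned by at most $m$ sensors.

The prior is
$$\mathcal M_{\rm prior}=K=\bigcap_{l=1}^L\{\boldsymbol h:\langle Q_l\boldsymbol h,\boldsymbol h\rangle\le1\},\qquad Q_l\succeq0.\tag{2}$$
Multi-space priors correspond to $Q_l=\hat\epsilon_l^{-2}P_{V_l^\perp}$. Put $Q_a=\sum_la_lQ_l$ and $\chi_a(t)=\det(tI-Q_a)$. Maxima over $a$ are taken over $a_l\ge0$, $\sum_l a_l\le1$. The central quantity is
$$\bar\kappa_{i,m}=\Big(\max_a\ r_{i+1}\big(\chi_a^{(m)}\big)\Big)^{-1/2}.$$
It depends neither on the dictionary nor on the orientation of $K$.

### 3.1 From Several Ellipsoids to One

One ellipsoid suffices if the index may be shifted. The next lemma is a version for widths of a result on quadratic forms of the type proved by Chen and Yuan [12].

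**Lemma 1.** *For every subspace $Y$,*
$$\max_a\lambda_{i+1}(Q_a,Y)\le\kappa_i(K\cap Y)^{-2}\le\max_a\lambda_{i+L}(Q_a,Y).$$

*Proof:* The first inequality follows from (1), since $K$ lies in the ellipsoid of each $Q_a$.

For the second, we may assume $i+L\le\dim Y$. Let $0<t<\kappa_i(K\cap Y)^{-2}$, and let $S$, of dimension at most $i$, approximate $K\cap Y$ within $t^{-1/2}$. Every unit vector $\boldsymbol y$ of $Y'=Y\cap S^\perp$ then satisfies $\max_l\langle Q_l\boldsymbol y,\boldsymbol y\rangle\ge t$.

For large $\sigma$, let $\boldsymbol y$ minimize
$$\Psi(\boldsymbol y)=\sigma^{-1}\log\sum_l e^{\sigma\langle Q_l\boldsymbol y,\boldsymbol y\rangle}$$
on the unit sphere of $Y'$. Take $a_l$ proportional to the terms of this sum, with total $1$. Stationarity gives $P_{Y'}Q_a\boldsymbol y=\tau\boldsymbol y$. Since the entropy of $a$ is at most $\log L$, we have $\tau\ge t-\sigma^{-1}\log L>0$.

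Let $Y''$ consist of the vectors of $Y'$ orthogonal to all $Q_l\boldsymbol y$. They are also orthogonal to $\boldsymbol y$. For a unit vector $\boldsymbol z\in Y''$, the right derivative of $\Psi(\sqrt{1-s}\,\boldsymbol y+\sqrt s\,\boldsymbol z)$ at $s=0$ is $\langle Q_a\boldsymbol z,\boldsymbol z\rangle-\tau$, and it is nonnegative.

Thus $Q_a\succeq\tau I$ on $Y''\oplus\mathbb R\boldsymbol y$, whose codimension in $Y$ is at most $i+L-1$. Hence $\lambda_{i+L}(Q_a,Y)\ge\tau$. Let $\sigma\to\infty$. $\square$

### 3.2 Selecting the Sensors

Part (a) below is the argument of [6, 7]. Its quantitative form (b) will serve for the converse.

**Lemma 2.** *Let $Q$ be symmetric with characteristic polynomial $\chi$, and let $1\le j\le N-m$.*

*(a) Every dictionary contains $m$ independent sensors such that $\lambda_j(Q,W^\perp)\ge r_j(\chi^{(m)})$.*

*(b) If $W$ is spanned by $m$ independent standard Gaussian vectors, this inequality and its reverse each hold with probability at least $60^{-m}$.*

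*Proof:* Let $\chi_Y$ be the characteristic polynomial of the compression of $Q$ to $Y$, and let $(\lambda_l,\boldsymbol y_l)$ be its eigenpairs. The cofactor formula gives
$$\|P_Y\boldsymbol w\|^2\chi_{Y\cap\boldsymbol w^\perp}(t)=\sum_l\langle\boldsymbol w,\boldsymbol y_l\rangle^2\frac{\chi_Y(t)}{t-\lambda_l}.$$
Suppose that $Y$ is the kernel of the sensors already chosen, and that $d+1$ remain to be chosen. Put
$$g=\chi_Y^{(d)},\qquad g_{\boldsymbol w}=\|P_Y\boldsymbol w\|^2\chi^{(d)}_{Y\cap\boldsymbol w^\perp}.$$
The integral of $g_{\boldsymbol w}$ over the dictionary, or against the Gaussian law, is $g'$. When $P_Y\boldsymbol w\ne0$, the polynomial $g_{\boldsymbol w}$ interlaces $g$.

If $r_j(g)=r_{j+1}(g)$, then $r_j(g_{\boldsymbol w})=r_j(g')$ for all such $\boldsymbol w$. Otherwise, $r=r_j(g')$ lies strictly between these two zeros of $g$. The sign of $g_{\boldsymbol w}(r)$ is then that of $r_j(g_{\boldsymbol w})-r$, up to a factor independent of $\boldsymbol w$. Since $g_{\boldsymbol w}(r)$ has integral zero, some sensor with $P_Y\boldsymbol w\neq0$ satisfies $r_j(g_{\boldsymbol w})\ge r$. Iterating proves (a).

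In the Gaussian case, $G=g_{\boldsymbol w}(r)$ is a centred quadratic form, so $\mathbb EG^4\le15(\mathbb EG^2)^2$. Unless $G\equiv0$, Hölder's inequality gives
$$\mathbb P(G>0)\ge\frac{(\mathbb E|G|)^2}{4\,\mathbb EG^2}\ge\frac{(\mathbb EG^2)^2}{4\,\mathbb EG^4}\ge\frac1{60}.$$
The same holds for $-G$. Multiplying conditional probabilities proves (b). $\square$

**Theorem 1.** *For every prior (2), every dictionary, $1\le m<N$ and $i\ge0$, there are $m$ sensors such that, for all $k$ and all $\mathcal M\subseteq K$,*
$$\kappa_{i+k}(\mathcal M_{\rm post})\le\kappa_k(\mathcal M)+2\bar\kappa_{i,m}.$$
*If $\dim\operatorname{span}\mathcal M\le k$, then $\kappa_{i+k}(\mathcal M_{\rm post})\le\bar\kappa_{i,m}$.*

*Proof:* Apply Lemma 2(a) to a maximizing $Q_a$ with $j=i+1$. If $i\ge N-m$, take any $m$ independent sensors. The first bound follows from $\mathcal M_{\rm post}\subseteq\mathcal M+2(K\cap W^\perp)$. For the second, let $Y=W^\perp+\operatorname{span}\mathcal M$. Then $\mathcal M_{\rm post}\subseteq K\cap Y$ and $\lambda_{i+k+1}(Q_a,Y)\ge\lambda_{i+1}(Q_a,W^\perp)$. $\square$

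## 4 Theoretical Analysis

### 4.1 General Priors

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N\geq2$, apply a Haar-distributed orthogonal transformation to a prior (2) in $\mathbb R^N$, and put*
$$\Gamma_m=\big\lceil C\,(m(m+L)\log N)^{1/3}\big\rceil.$$
*With probability at least $1-1/N$, simultaneously for all $1\le m<N$, all sets of $m$ coordinate sensors, all $i,k\ge0$ and all targets $\mathcal M$ in the transformed prior,*
$$\kappa_i(\mathcal M_{\rm post})\ge(1-1/N)\,\bar\kappa_{i+L+\Gamma_m,\,m}\qquad\text{if }0\in\mathcal M,$$
$$\kappa_{i+k+\Gamma_m}(\mathcal M_{\rm post})\le\bar\kappa_{i,m}\qquad\text{if }\dim\operatorname{span}\mathcal M\le k.$$

Up to these shifts, $\bar\kappa_{i,m}$ is therefore the best guarantee that the shape of the prior allows. For most orientations, all placements are nearly equivalent.

For nested spaces $V_j$, the number $L$ can be reduced. Go through the constraints in order, keeping one only when $\hat\epsilon_j$ has dropped by a factor $1+\delta$ since the last one kept. The resulting prior $K'$ satisfies
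$$K\subseteq K'\subseteq(1+\delta)K,\qquad\bar\kappa_{i,m}(K')\ge\bar\kappa_{i,m}(K).\tag{3}$$
For algebraic decay, $K'$ has $O_\delta(\log N)$ constraints.

### 4.2 Priors with Algebraic Decay

Fix $\alpha>1/2$ and write $p=2\alpha$, $\rho=1/p$. For an orthonormal basis $(\boldsymbol v_j)$, let $V_j=\operatorname{span}(\boldsymbol v_1,\dots,\boldsymbol v_j)$. We compare
$$K_{\rm ell}=\Big\{\boldsymbol h:\sum_jj^{2\alpha}\langle\boldsymbol h,\boldsymbol v_j\rangle^2\le1\Big\},$$
$$K_{\rm multi}=\{\boldsymbol h:\operatorname{dist}(\boldsymbol h,V_j)\le(j+1)^{-\alpha},\ 0\le j<N\}.$$
Both contain the ball of radius $j^{-\alpha}$ in $V_j$, and both have widths $(i+1)^{-\alpha}$ for $i<N$. With unrestricted sensors, $\mathcal M=\{0\}$ and $i+m<N$, both have optimal posterior width $(i+m+1)^{-\alpha}$, attained by $W=V_m$.

For either family, define the minimax width
$$\kappa^*_{i,m,k}=\sup_{N,\ \text{dictionary},\ (\boldsymbol v_j)}\ \ \inf_{m\text{ sensors}}\ \ \sup_{\substack{\mathcal M\subseteq K\\ \dim\operatorname{span}\mathcal M\le k}}\kappa_i(\mathcal M_{\rm post}).$$

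Its limit involves one function $f$ on $\mathbb R$. For $K_{\rm ell}$, set
$$f(u)=(1+u^2)^{\rho/2}\,\frac{\sin\big(\rho(\pi/2+\arctan u)\big)}{\sin\pi\rho}.$$
For $K_{\rm multi}$, let $D_u(s)=1/(1+(s-u)^2)$. If $u\le0$, let $s_u=0$. Otherwise, let $s_u>u$ be the solution of $s_uD_u(s_u)=\int_0^{s_u}D_u$. Set
$$f(u)=\frac1\pi\left(\int_0^\infty D_u\big(\max(s,s_u)\big)^{p/(p+1)}ds\right)^{(p+1)/p}.$$
For $x,\mu>0$, with $\operatorname{arccot}$ taking values in $(0,\pi)$, define on $\mathbb R^2$
$$T(u,y)=(u+y)\left(\frac{x+\frac\mu\pi\operatorname{arccot}y}{f(u)}\right)^{p}.$$
Let $\Lambda(x,\mu)^p$ be the supremum of $x^p$ and the critical values of $T$. The function $\Lambda$ is homogeneous of degree one.

**Theorem 3.** *Let $\alpha>1/2$ and $n\to\infty$, with $i/n\to x>0$, $m/n\to\mu>0$ and $k/n\to0$. For both families,*
$$\kappa^*_{i,m,k}\sim\big(n\,\Lambda(x,\mu)\big)^{-\alpha}.\tag{4}$$

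*(a) For $K_{\rm ell}$, with $\bar\rho=1-\rho$, the function $\Lambda$ is parametrized by $0<\theta<\pi$:*
$$\frac x\mu=\frac1\pi\left(\frac{\sin\rho\theta\,\sin\bar\rho\theta}{\rho\sin\theta}-\bar\rho\theta\right),\qquad\frac\Lambda\mu=\frac{\sin\pi\rho}{\pi\rho}\,\frac{(\sin\rho\theta)^\rho(\sin\bar\rho\theta)^{\bar\rho}}{\sin\theta}.$$
*In particular, $(\Lambda-x)/\mu\to1-\frac1{2\alpha}$ as $\mu/x\to0$.*

*(b) For $K_{\rm multi}$, there is $\tau_\alpha\in(0,\infty)$ such that $\Lambda=x$ for $\mu\le\tau_\alpha x$, and $\Lambda>x$ for $\mu>\tau_\alpha x$.*

Without sensors, the accuracy in (4) requires about $n\Lambda$ basis vectors. Hence $(\Lambda-x)/\mu$ is the number of basis vectors saved per sensor. Two priors with the same widths, which behave identically under unrestricted measurements, give very different values to a point sensor.

The threshold can be read from an explicit curve. Solving $\nabla T=0$ gives $y=\rho f/f'-u$ and shows that $(x,\mu,T^\rho)$ is proportional to
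$$\Big(f-(1+y^2)f'\operatorname{arccot}y,\quad\pi(1+y^2)f',\quad(\rho f/f')^\rho\Big).$$
Thus $\tau_\alpha$ is the infimum of $\mu/x$ over the part of this curve where $T^\rho>x>0$. A rough numerical evaluation, not used below, gives $\tau_{3/2}\approx1.3$.

For small $m/i$, the absence of any gain is exact.

**Theorem 4.** *There is $c_\alpha>0$ such that, for every $i$, some orthonormal basis of $\mathbb R^{4(i+1)}$ has the following property. For the prior $K_{\rm multi}$, every set of at most $c_\alpha(i+1)$ coordinate sensors and every target containing $0$,*
$$\kappa_i(\mathcal M_{\rm post})=\kappa_i(\mathcal M_{\rm prior}).$$

Theorem 4 is proved directly in Appendix B.

## 5 Proof of Theorem 2

There are up to $N^m$ placements, so each must fail with probability well below $N^{-m}$. Changing one sensor changes an eigenvalue count by at most one. This gives tails $e^{-c\Gamma^2/m}$, which are too weak. We prove a cubic bound, uniform in the spectrum and in $N$.

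### 5.1 Concentration for One Placement

**Lemma 3.** *Let $Q$ be symmetric with characteristic polynomial $\chi$, and let $W$ be a uniformly random $m$-dimensional subspace. Let $\Gamma\ge600\,m^{2/3}$ be an integer, $\Delta=\Gamma/30$ and $1\le j\le N-m-\Gamma$. Each of the events*
$$\lambda_j(Q,W^\perp)>r_{j+\Gamma}(\chi^{(m)}),\qquad\lambda_{j+\Gamma}(Q,W^\perp)<r_j(\chi^{(m)})$$
*has probability at most $e^{-\Delta^3/(4m)}$.*

*Proof:* Let $W$ be the range of a standard Gaussian $N\times m$ matrix $X$ with columns $\boldsymbol x_b$. Fix $t$ outside the spectrum of $Q$. Let $\iota(X)$ count the $\lambda_l(Q,W^\perp)$ below $t$, and let $Z$ count the zeros of $\chi^{(m)}$ below $t$. It suffices to show that
$$\mathbb P(|\iota-Z|\ge30\Delta)\le e^{-\Delta^3/(4m)}.\tag{5}$$
The two claims then follow by letting $t\downarrow r_{j+\Gamma}$ and $t\uparrow r_j$.

*Step 1: linearization.* For $s>0$, set
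$$A(X)=\begin{pmatrix}s(Q-tI)&X\\X^{\mathsf T}&0\end{pmatrix}.$$
If $X$ has full rank, block elimination shows that $A$ is congruent to the direct sum of $\left(\begin{smallmatrix}0&I_m\\I_m&0\end{smallmatrix}\right)$ and the compression of $Q-tI$ to $W^\perp$. So $A$ has $m+\iota$ negative eigenvalues, whatever the value of $s$. We will choose $s$ so that few eigenvalues lie near zero.

Put $\eta=\Delta/\sqrt m$, $R=(A-\mathrm i\eta I)^{-1}$ and
$$M=\eta\operatorname{Im}R=\eta^2(A^2+\eta^2I)^{-1},\qquad0\preceq M\preceq I.$$
Let $S_1,S_2$ be the traces of the two diagonal blocks of $M$. At most $2(S_1+S_2)$ eigenvalues of $A$ lie in $[-\eta,\eta]$.

*Step 2: the two traces are rarely both large.* A superscript $(b)$ indicates that $\boldsymbol x_b$ has been deleted. The upper-left blocks $R_{11}$ and $R^{(b)}_{11}$ differ by a matrix of rank at most one. Hence $M_{11}-M_{11}^{(b)}$ has rank at most two and norm at most one, and $|S_1-S_1^{(b)}|\le2$. Also $|\iota-\iota^{(b)}|\le1$. The Efron–Stein inequality gives
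$$\operatorname{Var}S_1\le4m,\qquad\operatorname{Var}\iota\le m.\tag{6}$$

By Schur's formula, the diagonal entry of $R$ in position $N+b$ is $(-\mathrm i\eta-\boldsymbol x_b^{\mathsf T}R^{(b)}_{11}\boldsymbol x_b)^{-1}$. The corresponding entry of $M$ is therefore at most $\eta^2/(\boldsymbol x_b^{\mathsf T}M_{11}^{(b)}\boldsymbol x_b)$.

If a symmetric matrix $B$ has eigenvalues $\beta_l\in[0,1]$ and trace $\tau>2$, a standard Gaussian vector satisfies
$$\mathbb E\frac1{\boldsymbol x^{\mathsf T}B\boldsymbol x}=\int_0^\infty\prod_l(1+2u\beta_l)^{-1/2}du\le\int_0^\infty(1+2u)^{-\tau/2}du=\frac1{\tau-2}.$$
The event $S_1\ge\Delta+4$ implies $S_1^{(b)}\ge\Delta+2$. Conditioning on the other columns and summing over $b$, we obtain
$$\mathbb E\big[S_2\mathbf 1_{S_1\ge\Delta+4}\big]\le m\eta^2/\Delta=\Delta.\tag{7}$$

*Step 3: choice of $s$.* The expectation $\mathbb ES_1$ is continuous in $s$. Its limit as $s\to0$ is at least $N-m>2\Delta$. Its limit as $s\to\infty$ is zero, because $Q-tI$ is invertible. Choose $s$ with $\mathbb ES_1=2\Delta$.

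Let $\mathcal G$ be the set of full-rank $X$ such that
$$|S_1-2\Delta|\le\Delta/2,\qquad S_2\le4\Delta,\qquad|\iota-\mathbb E\iota|\le\Delta.$$
Since $\Delta\ge20\sqrt m$, (6) and (7) give $\mathbb P(\mathcal G)\ge1-\frac1{25}-\frac14-\frac1{400}>\frac12$. On $\mathcal G$, at most $13\Delta$ eigenvalues of $A$ lie in $[-\eta,\eta]$.

*Step 4: isoperimetry.* Let $X\in\mathcal G$, and let $X'$ have full rank with $|\iota(X')-\mathbb E\iota|\ge15\Delta$. For at least $14\Delta$ indices, one of the ordered eigenvalues of $A(X)$ and $A(X')$ is negative and the other is not. At least $\Delta$ of these pairs differ by more than $\eta$. The Hoffman–Wielandt inequality yields
$$2\|X-X'\|_F^2\ge\Delta\eta^2=\Delta^3/m.$$
Gaussian isoperimetry now gives $\mathbb P(|\iota-\mathbb E\iota|\ge15\Delta)\le e^{-\Delta^3/(4m)}$.

*Step 5: the mean.* This probability is smaller than $60^{-m}$. By Lemma 2(b), both $\{\iota\le Z\}$ and $\{\iota\ge Z\}$ have probability at least $60^{-m}$. Each therefore meets $\{|\iota-\mathbb E\iota|<15\Delta\}$. Thus $|\mathbb E\iota-Z|<15\Delta$, and (5) follows. $\square$

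### 5.2 All Placements

Round each weight $a_l$ upward to a multiple $a'_l$ of $1/(LN)$. Then $Q_a\preceq Q_{a'}$ and $\sum_l a_l'\le1+1/N$. There are at most $\binom{LN+2L}{L}\le(e(N+2))^L$ such vectors $a'$. Add to this list one maximizer for each $\bar\kappa_{i,m}$.

In the frame of the rotated prior, each coordinate subspace $W$ is uniformly distributed. Apply Lemma 3 with $\Gamma=\Gamma_m$ to every listed weight, every $j$ and every placement. For each $m$ there are $N^{O(m+L)}$ events. If $C$ is large enough, then with probability at least $1-1/N$ none of them occurs for any $m$.

In that case, for every $a$,
$$\lambda_{i+L}(Q_a,W^\perp)\le r_{i+L+\Gamma_m}\big(\chi_{a'}^{(m)}\big)\le(1+1/N)\,\bar\kappa^{-2}_{i+L+\Gamma_m,\,m}.$$
If $0\in\mathcal M$, then $K\cap W^\perp\subseteq\mathcal M_{\rm post}$, and Lemma 1 gives the lower bound.

For the maximizer, $\lambda_{i+1+\Gamma_m}(Q_a,W^\perp)\ge\bar\kappa_{i,m}^{-2}$. The upper bound follows as in Theorem 1. $\square$

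## 6 Proof of Theorem 3

By Theorems 1 and 2, we must find the asymptotics of $\bar\kappa_{i,m}$. For a fixed ellipsoid, the zero count will be the saddle value of a harmonic function. We minimize that function over all ellipsoids, and use a mountain-pass argument to show that the minimization can be done before taking the saddle.

### 6.1 A Continuous Model

Put $\beta=2/(p+1)\in(\rho,1)$ and $\psi(z)=1-\arg(z)/\pi$ on $\mathbb C^+$. A *profile* is an unbounded, nondecreasing, right-continuous function $\nu$ that vanishes on $(-\infty,0)$ and is $O(s^\beta)$ at infinity. Define
$$U_\nu(z)=\int\psi(z-s)\,d\nu(s)=\frac1\pi\int\frac{\nu(s)\operatorname{Im}z}{|z-s|^2}\,ds,\qquad H_\nu(z)=\left(\int\frac{d\nu(s)}{z-s}\right)^{-1}.$$
The function $U_\nu$ is positive, harmonic and increasing in $\operatorname{Re}z$. Its derivative in the direction $d\in\mathbb C$ is $-\pi^{-1}\operatorname{Im}(d/H_\nu)$. Consequently,
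$$z\text{ is a critical point of }U_\nu-\mu\psi(\cdot-\zeta)\iff z-\mu H_\nu(z)=\zeta.\tag{8}$$

The function $H_\nu$ maps $\mathbb C^+$ to itself. Since $\nu$ is unbounded, $H_\nu(\mathrm iv)/v\to0$ as $v\to\infty$. Its Nevanlinna representation then shows that $\operatorname{Im}H_\nu(u+\mathrm iv)/v$ is strictly decreasing in $v$.

Given $0\le q_1\le\dots\le q_N$ and $\chi(t)=\prod_j(t-q_j)$, put
$$\nu_n(s)=\tfrac1n\#\{j:q_j\le n^ps\},\qquad Z_n(s)=\tfrac1n\#\{j:r_j(\chi^{(m)})\le n^ps\}.$$
Rolle's theorem gives $Z_n\le\nu_n$.

**Lemma 4.** *Suppose that $\nu_n$ converges almost everywhere to a profile $\nu$, that $\nu_n(s)\le B(1+s)^\beta$ for $s\geq0$, and that $m/n\to\mu$. If $z$ and $\zeta=z-\mu H_\nu(z)$ lie in $\mathbb C^+$, then*
$$U_{Z_n}(\zeta)\to U_\nu(z)-\mu\psi(z-\zeta).$$

For $K_{\rm multi}$, the eigenvalues of $Q_a$ are $q_j=\sum_{l\le j}a_ll^p$. With $q_0=0$, the condition $\sum_l a_l\le1$ reads
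$$\sum_j(q_j-q_{j-1})j^{-p}=\int_0^{q_N/n^p}(\nu_n+1/n)^{-p}\,ds\le1.\tag{9}$$
Accordingly, call a profile *admissible* for $K_{\rm multi}$ if $\int_0^\infty\nu^{-p}\le1$. For $K_{\rm ell}$, the only admissible profile is $s^\rho$. Let $\Phi(z)$ be the infimum of $U_\nu(z)$ over the admissible profiles.

**Lemma 5.** *This infimum is attained, $\Phi$ is homogeneous of degree $\rho$, and $\Phi(u+\mathrm i)=f(u)$. The function $f$ is positive and $C^1$, and $f(u)^p/u\to1$ as $u\to+\infty$. There is $y_0$ such that $f(u)^p\ge u+y_0$ for all $u$.*

Both lemmas are proved in Appendix A.

For $t>0$, the map $(u,y)\mapsto z=t(u+\mathrm i)/(u+y)$ is a diffeomorphism from $\{u+y>0\}$ onto $\mathbb C^+$. In these coordinates, $\psi(z-t)=\pi^{-1}\operatorname{arccot}y$ and
$$T(u,y)=t\left(\frac{x+\mu\psi(z-t)}{\Phi(z)}\right)^p.\tag{10}$$

### 6.2 Upper Bound on $\bar\kappa$

Let $t>0$ be a critical value of $T$, and let $0<t'<t$ and $x'>x$. We show that, for any sequence of dimensions $N>m$ and all large $n$,
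$$\bar\kappa_{j,m}^{-2}\ge n^pt'\qquad(j\ge x'n).\tag{11}$$

By (10), the function $\Phi-\mu\psi(\cdot-t)$ has a critical point $z_0$ with value $x$. Let $\nu$ attain $\Phi(z_0)$. The function $U_\nu-\Phi$ is nonnegative and vanishes at $z_0$, so $z_0$ is also critical for $U_\nu-\mu\psi(\cdot-t)$. By (8), $z_0-\mu H_\nu(z_0)=t$.

Take $q_j=n^p\inf\{s:\nu(s)\ge j/n\}$. For $K_{\rm ell}$ this is $j^p$. For $K_{\rm multi}$ it satisfies (9), because $\nu_n+1/n\ge\nu$ on the interval of integration. If $N<n^2$, extend the sequence to $n^2$ terms, which can only lower the ordered zeros of $\chi^{(m)}$. The hypotheses of Lemma 4 now hold.

For $z=z_0+\mathrm i\delta$ with $\delta>0$, the point $\zeta=z-\mu H_\nu(z)$ lies in $\mathbb C^+$, by the strict monotonicity noted above. It tends to $t$ as $\delta\to0$. Moreover,
$$U_{Z_n}(\zeta)\ge Z_n(t')\,\psi(\zeta-t').$$
Letting $n\to\infty$ and then $\delta\to0$ gives $\limsup Z_n(t')\le x$. This proves (11).

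### 6.3 Lower Bound on $\bar\kappa$

Let $N=n^2$, $x'<x$ and $t_1>\Lambda(x,\mu)^p$. We show that, for all large $n$,
$$\bar\kappa_{j,m}^{-2}\le n^pt_1\qquad(j\le x'n).\tag{12}$$
Otherwise, along a subsequence, some $Q_a$ satisfies $Z_n(t_1)\le x'$. Fix $\Lambda^p<t<t_2<t_1$.

*Step 1: compactness.* For $K_{\rm multi}$, replace $q_j$ by
$$\frac{q_j+\varepsilon n^p\big((j/n)^{1/\beta}-1\big)_+}{1+\varepsilon(p+1)/(p-1)}.$$
This preserves (9), since $\int_1^\infty s^{-p}d(s^{1/\beta})=(p+1)/(p-1)$. For small fixed $\varepsilon$, monotonicity of the zeros gives $Z_n(t_2)\le x'$.

We now have $\nu_n\le B(1+s)^\beta$ and $q_N/n^p\to\infty$. By Helly's theorem and Fatou's lemma, a subsequence converges to an admissible profile $\nu$. For $K_{\rm ell}$, we may take $q_j=j^p$, and these conclusions are immediate.

*Step 2: a saddle of low value.* Let $\zeta=t+\mathrm i\delta$. The map $z\mapsto\zeta+\mu H_\nu(z)$ has a fixed point $z_0$, by the argument of [14]. Indeed, it takes values in $\{\operatorname{Im}z>\delta\}$. Without a fixed point, its Denjoy–Wolff point would be $\infty$, and it could not decrease imaginary parts. This would contradict $H_\nu(\mathrm iv)=o(v)$.

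By (8), $z_0$ is a critical point of
$$F=U_\nu-\mu\psi(\cdot-\zeta),$$
which is harmonic and bounded below in $\{\operatorname{Im}z>\delta\}$. By Lemma 4, for small $\delta$,
$$c:=F(z_0)=\lim_n U_{Z_n}(\zeta)\le x'+\frac\delta\pi\int_{t_2}^\infty\frac{B(1+s)^\beta}{(s-t)^2}\,ds\le x.$$

*Step 3: a path through the saddle.* Near $z_0$, the set $\{F<c\}$ has at least two sectors. They lie in different components of this set. Otherwise, a Jordan curve on which $F\le c$ would enclose points where $F>c$, against the maximum principle.

Apply the extended minimum principle, with exceptional points $\zeta$ and $\infty$. It shows that each component has a boundary point $s+\mathrm i\delta\ne\zeta$ at which $F<c$. The boundary function $F(\cdot+\mathrm i\delta)$ is continuous and increasing on each side of $t$. So the component contains a one-sided neighbourhood either of $(-\infty,s]+\mathrm i\delta$ or of $(t,s]+\mathrm i\delta$.

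Distinct components cannot be of the same kind. We thus obtain one component of each kind. Together with $z_0$, they form a path-connected set on which $F\le x$.

*Step 4: transfer to $T$.* Put $z'=z-\mathrm i\delta-\sqrt\delta$ and $t'=t-\sqrt\delta$, so that $z'-t'=z-\zeta$. By the semigroup property of the Poisson kernel and the monotonicity of $U_\nu$,
$$U_\nu(z)=\frac1\pi\int\frac{\delta\,U_\nu(z-\mathrm i\delta+s)}{\delta^2+s^2}\,ds\ge(1-\sqrt\delta)\,U_\nu(z')\ge(1-\sqrt\delta)\,\Phi(z').$$
Use the coordinates (10) with $z'$ and $t'$. On the set from Step 3, for small $\delta$,
$$T\ge t'(1-\sqrt\delta)^p>\Lambda^p.$$

Write $b(y)=(x+\frac\mu\pi\operatorname{arccot}y)^p$. By Lemma 5, $T\le b(y_0)<(x+\mu)^p$ on the line $y=y_0$.

As $z'$ tends vertically to a negative real number, $y\to+\infty$ and $T\to\infty$. As it tends vertically to $s>t'$, we have $y\to-\infty$ and $T\to(t'/s)(x+\mu)^p$. Here $s$ may be arbitrarily close to $t'$.

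Hence there are two points on opposite sides of the line $y=y_0$, both with $T>b(y_0)$, joined by a path on which $\min T>\Lambda^p$.

*Step 5: mountain pass.* Let $t^*$ be the supremum of $\min T$ over all paths in $\mathbb R^2$ joining these two points. Then
$$x^p\le\Lambda^p<t^*\le b(y_0)<(x+\mu)^p.$$
The function $T$ is $C^1$ and exceeds $t^*$ at both endpoints. The mountain-pass theorem in Cerami's form [15, Chapter IV] therefore provides a sequence along which
$$T\to t^*,\qquad(1+R)|\nabla T|\to0,\qquad\text{where }R=|(u,y)|.$$

Suppose that $R\to\infty$ along a subsequence. Eventually $u+y>0$, and
$$R\,\partial_y\log T=\frac R{u+y}+R\,\frac{b'(y)}{b(y)}\to0.$$
The first term is at least $1/2$, and $-b'/b\asymp(1+y^2)^{-1}$. Hence $|y|=O(\sqrt R)$, and so $u\sim R$. The first term then tends to $1$, which forces $|y|\to\infty$. By Lemma 5, $T\sim b(y)$. Its only possible limits are $x^p$ and $(x+\mu)^p$, and neither equals $t^*$.

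The sequence is thus bounded, and $t^*$ is a critical value larger than $\Lambda^p$. This contradiction proves (12).

### 6.4 End of the Proof

Let $0<\sigma<1$. Apply (11) to $(\sigma x,\sigma\mu)$, using only $\lfloor\sigma m\rfloor$ sensors and $j=i-k$. Theorem 1 and the prior bound $(i+1)^{-\alpha}$ give
$$\limsup n^\alpha\kappa^*_{i,m,k}\le(\sigma\Lambda)^{-\alpha}.$$
Dimensions $N\le m$ contribute nothing, since there we may take $W=\mathcal H$.

Let $\sigma>1$, and allow $m'=\lceil\sigma m\rceil$ sensors. Take $N=n^2$ and $\mathcal M=\{0\}$. By Theorem 2 and (3), for every $\delta>0$,
$$\kappa^*_{i,m,k}\ge\frac{1-1/N}{1+\delta}\,\bar\kappa_{i+o(n),\,m'}.$$
Applying (12) to $(\sigma x,\sigma\mu)$ gives $\liminf n^\alpha\kappa^*_{i,m,k}\ge(\sigma\Lambda)^{-\alpha}$. Letting $\sigma\to1$ proves (4). Part (a) is computed in Appendix A.3.

For (b), formula (4) shows that $\Lambda$ is nondecreasing in both arguments. Being homogeneous, it is continuous. Theorem 4 gives $\Lambda=x$ for $\mu<c_\alpha x$.

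Finally, by [4, Theorem 3], a finite-dimensional class with $L^2$ widths at most $(j+1)^{-\alpha}$, $\alpha>1/2$, can be recovered linearly from $m$ point values with error at most $C_\alpha m^{-\alpha}$. Apply this to the functions $\xi\mapsto\langle\boldsymbol w_\xi,\boldsymbol h\rangle$, $\boldsymbol h\in K$. It gives $\kappa^*_{0,m,0}\le C_\alpha m^{-\alpha}$, so $\Lambda>x$ when $\mu/x$ is large. $\square$

## 7 Conclusions

For intersections of centred ellipsoids and low-dimensional targets, we have characterized the best posterior widths that point sensors can guarantee from the shape of the prior, up to an explicit index shift. For algebraic decay, the characterization is asymptotically exact. Scarce sensors are worth $1-1/(2\alpha)$ basis vectors each under an ellipsoidal prior, and nothing under the multi-space prior with the same widths.

The lower bounds concern random or least favourable orientations. A particular equation may allow better placements. We do not claim that the shift in Theorem 2 has the optimal order.

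## Appendix A. Technical Details

### A.1 Proof of Lemma 4

We follow the characteristics of the flow of zeros under differentiation, which is known from [9, 10, 13]. A proof is included because here $N/n\to\infty$.

Rescale the zeros of $\chi$ by $n^{-p}$. Put $H_j=n\chi^{(j)}/\chi^{(j+1)}$ and $U_j(z)=\frac1n\sum_r\psi(z-r)$, where $r$ runs over the zeros of $\chi^{(j)}$. Each $H_j$ maps $\mathbb C^+$ to itself, and
$$H_{j+1}=\frac{H_j}{1-H_j'/n},\qquad U_{j+1}=U_j-\frac1n\psi(H_j).$$
Integration by parts and dominated convergence give $U_0\to U_\nu$ and $H_0\to H_\nu$.

Let $c=H_0(z)$, $z_j=z-jc/n$ and $e_j=H_j(z_j)-c$, for $j\le m$. For large $n$, the points $z_j$ lie in a fixed compact convex subset of $\mathbb C^+$.

As long as $|e_j|\le\frac12\operatorname{Im}c$, the Schwarz–Pick lemma and Cauchy's estimates bound $H_j$, $1/H_j$, $H_j'$ and $H_j''$ uniformly on this set. Taylor's formula gives
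$$e_{j+1}=\big(1+H_j'(z_j)/n\big)e_j+O(n^{-2}).$$
Since $e_0=0$, induction yields $e_j=O(1/n)$ for all $j\le m$. It follows that
$$U_j(z_{j+1})-U_j(z_j)=\frac1{\pi n}\operatorname{Im}\frac c{H_j(z_j)}+O(n^{-2})=O(n^{-2}).$$
Summing, we obtain $U_m(z_m)=U_0(z)-\frac mn\psi(c)+O(1/n)$. Now $z_m\to\zeta$, so Harnack's inequality allows us to replace $z_m$ by $\zeta$. Finally, $\psi(c)\to\psi(z-\zeta)$. $\square$

### A.2 Proof of Lemma 5

Admissibility is invariant under $\nu\mapsto c^\rho\nu(\cdot/c)$, which gives homogeneity.

The Poisson integral of $s^\rho$ at $z=-re^{-\mathrm i\theta}$ is $r^\rho\sin\rho\theta/\sin\pi\rho$. This gives the stated $f$ for $K_{\rm ell}$, with $f(u)^p=u+O(1)$ as $u\to+\infty$. All the claims follow in that case.

Consider $K_{\rm multi}$ and write $D=D_u$. For $u>0$, the function $\int_0^sD-sD(s)$ has derivative $-sD'(s)$ and a positive limit at infinity. It has a unique positive zero $s_u$, which lies in $(u,2u)$ and depends smoothly on $u$.

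Let $\hat D(s)=D(\max(s,s_u))$. This is Halperin's level function of $D$ [16]. The primitive $\int_0^s(\hat D-D)$ is nonnegative and vanishes for $s\ge s_u$. With $\gamma=p/(p+1)$, integration by parts and Hölder's inequality give, for admissible $\nu$,
$$\int_0^\infty\nu D\ge\int_0^\infty\nu\hat D\ge J^{1/\gamma},\qquad J=\int_0^\infty\hat D^\gamma.$$
Both are equalities when $\nu$ is proportional to $\hat D^{-1/(p+1)}$ and $\int\nu^{-p}=1$. This $\nu$ is a profile, so $\Phi(u+\mathrm i)=f(u)$. Differentiation gives
$$J'(u)=D(s_u)^{\gamma-1}\big[(1-\gamma)D(s_u)+\gamma D(0)\big],$$
which is positive and continuous, including at $u=0$.

Admissibility and monotonicity imply $\nu(s)\ge s^\rho$. Hence $f$ dominates its ellipsoidal counterpart, which gives $y_0$ and $\liminf f(u)^p/u\ge1$.

Conversely, take $\nu=1+\delta$ on $[0,1+\delta)$ and $\nu=Bs^\beta$ afterwards. This profile is admissible for large $B$. Therefore
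$$\limsup_{u\to\infty}u^{-\rho}f(u)=\limsup_{u\to\infty}\Phi(1+\mathrm i/u)\le1+\delta.\qquad\square$$

### A.3 Proof of Theorem 3(a)

The computation is the one familiar from free stable laws [17]. For $\nu=s^\rho$,
$$H_\nu(z)=-\frac{\sin\pi\rho}{\pi\rho}(-z)^{\bar\rho}.$$
By (8) and (10), the critical points of $T$ with value $t>0$ correspond to solutions of $z-\mu H_\nu(z)=t$ with $U_\nu(z)-\mu\psi(z-t)=x$. For $z=-re^{-\mathrm i\theta}$, these equations read
$$r^\rho=\mu\frac{\sin\pi\rho}{\pi\rho}\frac{\sin\bar\rho\theta}{\sin\theta},\qquad t=r\frac{\sin\rho\theta}{\sin\bar\rho\theta},\qquad x=r^\rho\frac{\sin\rho\theta}{\sin\pi\rho}-\frac{\mu\bar\rho\theta}\pi.$$
They give the stated formulas with $t^\rho$ in place of $\Lambda$.

The derivative of $\sin\rho\theta\sin\bar\rho\theta/\sin\theta$ is
$$\frac{\rho\sin^2\bar\rho\theta+\bar\rho\sin^2\rho\theta}{\sin^2\theta}>\rho\bar\rho,$$
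by Cauchy–Schwarz and $\sin\theta<\sin\rho\theta+\sin\bar\rho\theta$. So $x/\mu$ increases from $0$ to $\infty$, and the critical point is unique.

Take $\zeta\to t$ as in Section 6.2. Lemma 4 and $Z_n\le\nu_n$ give $x\le\lim U_\nu(\zeta)=t^\rho$. Thus $\Lambda=t^\rho$.

For $\theta=\pi-\delta$, both $\sin\pi\rho\,(\sin\rho\theta)^\rho(\sin\bar\rho\theta)^{\bar\rho}$ and $\sin\rho\theta\sin\bar\rho\theta$ equal
$$\sin^2\pi\rho+(1-2\rho)\,\delta\sin\pi\rho\cos\pi\rho+O(\delta^2).$$
Hence $(\Lambda-x)/\mu\to\bar\rho$ as $\theta\to\pi$. $\square$

## Appendix B. Proof of Theorem 4

Let $n=i+1$, $N=4n$, $\delta=4^{-\alpha-1}$ and $m=\lfloor c_\alpha n\rfloor$. We may assume $m\ge1$, and it suffices to treat exactly $m$ sensors. Put $E=V_{n+m}\cap V_n^\perp$ and $E'=V_{n+m}^\perp$.

If $c_\alpha$ is small enough, there is a basis such that every unit vector $\boldsymbol w$ with at most $m$ nonzero coordinates satisfies
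$$\|P_E\boldsymbol w\|\le\delta,\qquad\|P_{E'}\boldsymbol w\|\ge1/2.\tag{13}$$
Indeed, $\dim E\le c_\alpha N$ and $\dim E'\ge N/2$. For a Haar basis and a fixed $\boldsymbol w$, concentration on the sphere gives (13) with margin $\delta/4$, except with probability $4e^{-c\delta^2N}$. The sparse unit vectors have a $\delta/4$-net of size at most $\binom Nm(12/\delta)^m$, so a union bound applies.

Fix the sensors. Let $V'=P_{V_n}W$, and choose a linear isometry $J:V'\to E$. For $\boldsymbol v\in V_n$, put $\boldsymbol v'=P_{V'}\boldsymbol v$ and $\boldsymbol e=\delta^{-1}J\boldsymbol v'$.

Since $P_W\boldsymbol v=P_W\boldsymbol v'$, we have $\|P_W(\boldsymbol v+\boldsymbol e)\|\le2\|\boldsymbol v'\|$. By (13), the map $P_W:E'\to W$ has a linear right inverse of norm at most $2$. So there is $\boldsymbol e'\in E'$, linear in $\boldsymbol v$, such that
$$\boldsymbol h=\boldsymbol v+\boldsymbol e+\boldsymbol e'\in W^\perp,\qquad\|\boldsymbol e'\|\le4\|\boldsymbol v'\|.$$
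These vectors $\boldsymbol h$ form a space of dimension $n$. We check that $\operatorname{dist}(\boldsymbol h,V_j)\le(n/(j+1))^\alpha\|\boldsymbol h\|$ for all $j<N$.

- For $j<n$, this is trivial.
- For $n\le j<n+m$, use $\|\boldsymbol h\|^2\le(17+\delta^{-2})\|\boldsymbol v\|^2$. If $2\alpha c_\alpha\le(17+\delta^{-2})^{-1}$, then
$$\operatorname{dist}(\boldsymbol h,V_j)^2\le\|\boldsymbol h\|^2-\|\boldsymbol v\|^2\le\Big(1-\frac{2\alpha m}n\Big)\|\boldsymbol h\|^2\le\Big(\frac n{n+m}\Big)^{2\alpha}\|\boldsymbol h\|^2.$$
- For $j\ge n+m$, the distance is at most $\|\boldsymbol e'\|\le4\delta\|\boldsymbol h\|=(n/N)^{\alpha}\|\boldsymbol h\|$.

Thus $K_{\rm multi}\cap W^\perp$ contains an $(i+1)$-dimensional ball of radius $(i+1)^{-\alpha}$. This radius equals $\kappa_i(\mathcal M_{\rm prior})$, which proves the theorem. $\square$
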